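# Two Relativized Thresholds for Solving Circuits with Advice on the Solution

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Preliminaries
3. Lower Bounds on Advice
4. Oracles That Allow Short Advice
5. Conclusion
6. References

## Abstract

This paper studies polynomial-time search for a satisfying assignment of a circuit with $n$ inputs, given advice that depends on the assignment alone. Natarajan conjectured, for formulas, that $P\ne NP$ rules out advice of length $(1-\varepsilon)n$. We show that, for circuits, such advice would give every language in NP circuits of size $2^{n^{O(1/\log\log n)}}$, and that advice of length $n^{1-\varepsilon}$ would put NP in P/poly. Both proofs relativize. We then construct oracles showing that no relativizing proof can improve the size bound in the first statement or the advice length in the second. In particular, the conjecture fails relative to an oracle under which the polynomial hierarchy is infinite.

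## 1. Introduction

This paper concerns how much computation a short piece of background information can save. In the framework of [Natarajan 1987], a teacher gives the learner a "theory" that depends on the target function but not on the examples. To ask how long a theory must be, Section 3.2 of that paper considers FSAT, the problem of finding a satisfying assignment, and lets the solver receive advice that depends only on the assignment. The section ends with the conjecture that, if $P\neq NP$, advice of length "$n-O(n)$" does not suffice for $n$ variables. We read this length as $(1-\varepsilon)n$ for a constant $\varepsilon>0$.

The strongest earlier bounds we know from worst-case assumptions come from guessing the advice, which gives a randomized solver with a small success probability. [Paturi and Pudlák 2010] show that success probability $2^{-(1-\varepsilon)n}$ on circuits would let satisfiability of polynomial-size circuits be decided in size $2^{O(n^{\mu})}$, for some $\mu<1$. To exclude such advice by this route, one must assume nearly exponential hardness. [Drucker 2013] shows that success probability $2^{-L^{1-\varepsilon}}$ on 3-CNF formulas of length $L$ implies $NP\subseteq coNP/poly$. A linear exponent has recently been proposed as a hypothesis [Aggarwal 2026, Kamath et al. 2026], and the first of these papers points out that Drucker's theorem leaves even $2^{-n/\log n}$ open. Advice consisting of part of a solution is treated in [Gál et al. 1999].

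We first prove two lower bounds for circuits, using the fact that the advice does not see the instance. Advice of length $(1-\varepsilon)n$ is impossible unless every language in NP has circuits of size $2^{n^{O(1/\log\log n)}}$. Thus a single NP language of circuit complexity $2^{n^{0.001}}$ rules it out. Advice of length $n^{1-\varepsilon}$ is impossible unless $NP\subseteq P/poly$.

We then show that both bounds are the limits of relativizing proofs. Under one oracle, $n/\log\log n$ bits of advice suffice, and yet for every $c$ some NP language has no circuits of size $2^{n^{c/\log\log n}}$. For every $g(n)=n^{1-o(1)}$ there is an oracle under which $g(n)$ bits suffice and the polynomial hierarchy is infinite.

Lastly, we apply the construction to randomized solvers for circuits. Relativizing proofs cannot extend Drucker's theorem to any exponent $n^{1-o(1)}$. Nor can they bound the $\mu$ of Paturi and Pudlák away from 1.

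We do not settle the unrelativized conjecture. Our lower bounds use non-uniform assumptions and are proved for circuits rather than formulas. The solvers under our oracles handle all circuits, and hence all formulas.

## 2. Preliminaries

Logarithms are to base two. The *size* $|C|$ of a circuit is the length of its description. Descriptions may be padded, and the size is at least 2 and bounds the numbers of inputs, gates and wires. A *solution* of $C$ is an input $y$ with $C(y)=1$.

Following [Natarajan 1987], we say that FSAT *has advice* $g$ if there are a deterministic polynomial-time algorithm $A$ and an arbitrary function $e$ from strings to strings such that

(a) $|e(y)|\le g(|y|)$ for all sufficiently long $y$;

(b) every satisfiable circuit $C$ has a solution $y$ with $A(C,e(y))=y$.

Relative to an oracle, $A$ may query the oracle and all circuits may contain oracle gates.

We use two standard facts. A random affine map over $GF(2)$ takes uniform, pairwise independent values. If $X$ is a sum of independent variables in $[0,1]$ and $R\ge 6\,\mathbb E X$, then $\Pr[X\ge R]\le 2^{-R}$ (Chernoff's bound).

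We also use a theorem of [Håstad 1986]. Let $\mathrm{Sip}_{r,B}$ be the read-once formula with $r$ alternating layers of AND and OR gates, each of fan-in $\lfloor B^{1/r}\rfloor$. For each $r\ge3$ there is a $\gamma>0$ such that, for large $B$, unbounded fan-in circuits of depth $r-1$ for $\mathrm{Sip}_{r,B}$ have size at least $2^{B^\gamma}$.

## 3. Lower Bounds on Advice

Our first main result is the following.

**Theorem 1:** Let $0<\varepsilon\le 1/2$. The following hold without an oracle and relative to every oracle.

(a) If FSAT has advice $n^{1-\varepsilon}$, then $NP\subseteq P/poly$.

(b) If FSAT has advice $(1-\varepsilon)n$, then every language in NP has circuits of size $2^{n^{O(1/\log\log n)}}$.

**Proof:** Let $g$ be the advice bound, attained by $A$ and $e$. Let $v$ be large, and let $SAT_v$ be the set of $v$-bit strings that describe satisfiable circuits. It suffices to bound the circuit size of $SAT_v$. Put $n=\lceil (v+2)/\varepsilon\rceil$. In both cases,
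$$n-g(n)\ge v+2. \tag{1}$$

Fewer than $2^{g(n)+1}$ advice strings are used on $\{0,1\}^n$. Fix the most frequent one, $a$, and let $K=\{y\in\{0,1\}^n: e(y)=a\}$. Then $|K|\ge 2^{n-g(n)-1}\ge 2^v$.

A *filter* is a circuit $T$ with $n$ inputs that accepts all of $K$. We write $\#T$ for its number of solutions.

An *$N$-verifier* is a circuit $V(x_1,\dots,x_N;z)$, with each argument $v$ bits long, such that some $z$ is accepted if and only if all the $x_i$ lie in $SAT_v$. Such a $z$ is a *witness*. Its length does not grow with $N$.

The polynomials in the next two claims depend only on $A$. The first claim uses a hybrid argument modelled on [Hazay et al. 2013].

**Claim 1:** If $V$ is an $n$-verifier, then $SAT_v$ has a circuit of size $\mathrm{poly}(|V|)$.

**Proof:** Let $D_1$ be any distribution on $SAT_v$, and $D_0$ any distribution on its complement. For $0\le j\le n$, experiment $j$ fills a table $(x_{i,c})$, with $1\le i\le n$ and $c\in\{0,1\}$, as follows.

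Draw $b\in\{0,1\}^n$ uniformly. Draw each $x_{i,b_i}$ from $D_1$, and let $z$ be the least witness for these $n$ strings. Draw $x_{i,1-b_i}$ from $D_1$ if $i\le j$, and from $D_0$ otherwise. From the table and $z$, form the circuit
$$\Phi(y)=V(x_{1,y_1},\dots,x_{n,y_n};z).$$
Let $p_j$ be the probability that $A(\Phi,e(b))=b$.

In experiment 0, $b$ is the only solution of $\Phi$, so $p_0=1$. In experiment $n$, the table is independent of $b$. For a fixed table, the output of $A$ is determined by $(z,e(b))$, which takes at most $2^{n-1}$ values by (1). So $p_n\le1/2$.

Hence $p_{j-1}-p_j\ge 1/(2n)$ for some $j$. By averaging, fix every choice except $x_{j,1-b_j}$ so as to preserve this gap. This also fixes $z$ and $e(b)$. We obtain a circuit $Q$ of size $\mathrm{poly}(|V|)$ with $\mathbb E_{D_0}Q-\mathbb E_{D_1}Q\ge 1/(2n)$.

Now consider the game in which one player picks $x_0\notin SAT_v$ and $x_1\in SAT_v$, the other picks a circuit $Q$ of this size, and the payoff is $Q(x_0)-Q(x_1)$. The expected payoff depends on the distribution of $(x_0,x_1)$ only through its marginals. By the minimax theorem, some distribution on $Q$ gives expected payoff at least $1/(2n)$ against every pair. Some sample of $O(n^2v)$ circuits from it estimates all $2^v$ acceptance probabilities to within $1/(5n)$. Comparing the estimate with a fixed threshold decides $SAT_v$. •

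The next claim says that the fixed advice $a$ either shortens all witnesses, or fails on an instance that helps us recognize $K$. It uses the isolation method of [Valiant and Vazirani 1986] and the hashing of coin tosses from [Paturi and Pudlák 2010].

**Claim 2:** Let $t$ be an integer with $2\le t\le\sqrt v$. Let $V$ be an $N$-verifier with $N<n$, and let $T$ be a filter. Then some circuit of size $\mathrm{poly}(|V|+|T|)$ is either

(i) a $tN$-verifier, or

(ii) a filter $T'$ with $\#T'\le 2^{-v/(4t)}\,\#T$.

**Proof:** Consider the following procedure on an input $x\in (SAT_v)^N$. Guess $\ell$ so that each of $1,\dots,n+1$ has probability at least $1/(2n)$. Pick a random affine map $H:\{0,1\}^n\to\{0,1\}^{v+\ell}$. Form the circuit $C_H$ that accepts $y$ when $T(y)=1$ and $H(y)=(z,0^\ell)$ with $V(x;z)=1$. Compute $y=A(C_H,a)$, and output the first $v$ bits of $H(y)$.

Put $\Delta=\lfloor v/(2t)\rfloor$.

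*Case 1: for every such $x$, the procedure outputs a witness with probability at least $2^{-\Delta}$.*

Take a random affine map from $\{0,1\}^{\Delta+1}$ to the coin strings of the procedure. For each $x$, Chebyshev's inequality shows that its range contains a successful coin string with probability at least $1/2$. So some fixed list of $Nv+1$ maps serves every $x$.

A new witness names a map on the list and an argument for it. It is checked by running the procedure on the resulting coins and applying $V$ to the output. Its length is
$$\Delta+1+\lceil\log(Nv+1)\rceil\le v/t.$$
The conjunction of $t$ copies of this check is a $tN$-verifier.

*Case 2: for some $x$, the probability is less than $2^{-\Delta}$.*

Let $W$ be the set of witnesses for $x$. Since $\#T\ge 2^v$, there is an $\ell\in\{1,\dots,n+1\}$ with
$$1/4<|W|\cdot\#T\cdot 2^{-v-\ell}\le 1/2.$$
Fix this $\ell$. For each solution $y$ of $T$, define
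$$q(y)=\Pr\big[A(C_H,a)=y \;\big|\; H(y)\in W\times\{0^\ell\}\big].$$
The procedure succeeds with probability at least $\frac1{2n}\sum_y |W|2^{-v-\ell}q(y)$. So the average of $q$ is less than $8n2^{-\Delta}$.

Under the conditioning, $H(u)=M(u+y)+(w,0^\ell)$, where $M$ is a uniform matrix and $w$ is uniform in $W$. Thus $H(u)$ is uniform for $u\neq y$, and $y$ is the only solution of $C_H$ with probability at least $1/2$. It follows that $q(y)\ge 1/2$ for all $y\in K$.

The distribution of $(M,w)$ does not depend on $y$. So we can fix $O(n)$ pairs $(M,w)$ that estimate every $q(y)$ to within $1/8$. Let $T'$ accept those solutions of $T$ whose estimate is at least $3/8$. Then $T'$ is a filter, and all its solutions have $q(y)\ge1/4$. By Markov's inequality,
$$\#T'\le 32n2^{-\Delta}\,\#T\le 2^{-v/(4t)}\,\#T. \quad •$$

We now finish the proof of the theorem. Start with a 1-verifier of size $\mathrm{poly}(v)$ and the filter that accepts everything. Apply Claim 2 until $N\ge n$, and then identify the surplus arguments with $x_1$ to get an $n$-verifier.

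Outcome (i) occurs at most $\lceil \log n/\log t\rceil$ times. Since every filter accepts $K$, outcome (ii) occurs at most $4t(g(n)+1)/v$ times. Each step raises the size to a fixed power. By Claim 1, $SAT_v$ has circuits of size $v^{2^{O(r)}}$, where
$$r=\frac{\log v}{\log t}+\frac{t\,g(n)}{v}.$$

For (a), take $t=\lfloor v^\varepsilon\rfloor$, which gives $r=O(1)$. For (b), take $t=\lceil\sqrt{\log v}\,\rceil$, which gives $r=O(\log v/\log\log v)$. Every step remains valid with oracle gates. •

## 4. Oracles That Allow Short Advice

We now show that Theorem 1 is tight for relativizing proofs. Our oracle hides some long random strings, and it returns solutions of circuits on receipt of the right advice. The difficulty is that these circuits may themselves call the oracle. We need a notion of keeping the strings hidden that survives such nesting.

### 4.1 Guarded Functions

Fix integers $s\ge100$ and $B\ge s^2$. A *state* is a partial function from the *cells* $\{1,\dots,B\}$ to $\{0,1\}^s$. We identify a state $\tau$ with its graph, so that $|\tau|$ is the size of its domain.

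A family of nonempty states is *$\delta$-sparse* if, for every nonempty set $I$ of cells, a uniformly random state with domain $I$ lies in the family with probability at most $\delta^{|I|}$. A union of $L$ such families is $L\delta$-sparse.

A *$\delta$-alarm system* assigns to each state $\tau$ a $\delta$-sparse family of states, the *alarms at* $\tau$, whose domains avoid that of $\tau$. A state $\omega$ is *quiet over* $\tau$ if $\tau\subseteq\omega$ and $\omega$ contains no alarm at $\tau$.

A function $f$ on states is *$\delta$-guarded* if there is a $\delta$-alarm system such that $f(\omega)=f(\tau)$ whenever $\omega$ is quiet over $\tau$.

**Example:** The test "$\omega(i)=w$" is $2^{-s}$-guarded. There is no alarm if $\tau(i)$ is defined, and otherwise the only alarm is $\{(i,w)\}$. •

Guarded functions compose. Suppose a deterministic procedure examines $\omega$ only through at most $L$ adaptively chosen $\delta$-guarded functions. Then its output is $L\delta$-guarded. Indeed, take as alarms at $\tau$ those of all the functions used in the run on $\tau$. If $\omega$ is quiet over $\tau$, the two runs coincide.

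The next lemma says that a guarded function can read enough of the state to silence any given alarm system. Its potential function is related in spirit to presampling [Unruh 2007, Coretti et al. 2018].

**Lemma 1:** For every $\delta$-alarm system there is a $54B^4\delta$-guarded function $\mathrm{cl}$ such that every state $\omega$ is quiet over $\mathrm{cl}(\omega)$ in the given system.

**Proof:** We first treat a single $\delta$-sparse family $\mathcal E$. We construct a $54B^3\delta$-guarded function $G$ such that $G(\omega)\subseteq\omega$, and $G(\omega)\ne\emptyset$ whenever $\omega$ contains a member of $\mathcal E$.

For a uniformly random total state $\xi$, put
$$\Lambda(\xi)=1+\sum_{\alpha\in\mathcal E,\ \alpha\subseteq\xi}(B\delta)^{-|\alpha|}.$$
Define
$$U(\tau)=(6B\delta)^{|\tau|}\,\mathbb E[\Lambda(\xi)\mid \xi\supseteq\tau],\qquad Z(\tau)=\sum_{\pi\subseteq\tau}U(\pi).$$
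Let $\theta=1-1/(2B)$, so that $\theta^B\ge1/2$. Let $G(\omega)$ be the substate $\pi\subseteq\omega$ with the greatest *score* $\theta^{|\pi|}Z(\pi)$. Break ties by a fixed order on all states.

By sparseness, the empty state has score at most $(1+1/B)^B<3$. Each $\alpha\in\mathcal E$ has $U(\alpha)\ge6$, and so has score at least 3. Hence $G(\omega)$ is nonempty when required.

To see that $G$ is guarded, declare a nonempty state $\alpha$, with domain avoiding that of $\tau$, to be an alarm for $G$ at $\tau$ if
$$\sum_{\pi\subseteq\tau}U(\pi\cup\alpha)\ge (9B^2)^{-|\alpha|}Z(\tau).$$
For a random $\alpha$ with domain $I$, the left side has mean $(6B\delta)^{|I|}Z(\tau)$. By Markov's inequality these alarms are $54B^3\delta$-sparse. If $\omega\supseteq\tau$ contains none of them, then
$$Z(\omega)-Z(\tau)\le Z(\tau)\sum_{i\ge1}B^i(9B^2)^{-i}<\frac{Z(\tau)}{4B}. \tag{2}$$

Suppose that $\pi=G(\omega)$ is not contained in $\tau$. Comparing its score with that of $\tau$ gives $Z(\pi)\ge Z(\tau)/2$. Comparing with that of $\pi\cap\tau$ gives $Z(\pi\cap\tau)\le\theta Z(\pi)$. Therefore
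$$Z(\omega)-Z(\tau)\ \ge\ Z(\pi)-Z(\pi\cap\tau)\ \ge\ \frac{Z(\tau)}{4B},$$
contrary to (2). So $G(\omega)\subseteq\tau$, and hence $G(\omega)=G(\tau)$.

Now let $G_\tau$ be this function for the family of given alarms at $\tau$. Compute $\mathrm{cl}(\omega)$ as follows.

```
begin
    τ ← empty state;
    for i = 1 to B do
        π ← G_τ(ω with the cells of τ erased);
        τ ← τ ∪ π;
    od
    output τ;
end
```

If some $\pi$ is empty, then $\omega$ is quiet over $\tau$, and $\tau$ never changes again. Otherwise the final $\tau$ is total and has no alarms.

Erasing a fixed set of cells before applying a function preserves guardedness: use those alarms at the erased state that avoid the set. So the procedure is a composition of $B$ functions, each $54B^3\delta$-guarded. •

A *$\delta$-problem* $C$ of length $n$ is a collection of $\delta$-guarded boolean functions $C_y$, one for each $y\in\{0,1\}^n$. Let $\mathrm{first}_C(\omega)$ be the least $y$ with $C_y(\omega)=1$, or $\bot$ if there is none.

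We next show that a random hash of this $y$ can serve as its advice. Random hashes play a similar role as leakage in [Wichs 2013].

**Lemma 2:** Let $0<\rho\le1/2$ and $n\le B$. Let at most $2^B$ $\delta$-problems of length $n$ be given. There is a function $e:\{0,1\}^n\to\{0,1\}^{\lfloor\rho n\rfloor}$, and for each given $C$ and each $a\in\{0,1\}^{\lfloor\rho n\rfloor}$ a $B^7\delta^\rho$-guarded function $S_{C,a}$, such that for every state $\omega$,
$$\mathrm{first}_C(\omega)=y\ne\bot\quad\text{implies}\quad S_{C,e(y)}(\omega)=y.$$

**Proof:** Put $\lambda=2B\delta$. Every function is 1-guarded, so we may assume $\lambda\le1$.

Fix $C$ and $\tau$. A *$y$-chain* is a sequence $\tau=\tau_0\subset\tau_1\subset\dots\subset\tau_m$ in which each $\tau_{i+1}\setminus\tau_i$ is an alarm at $\tau_i$, either for $C_y$ or for $C_{y'}$ with $y'=\mathrm{first}_C(\tau_i)\neq\bot$. Let $\mathcal D_y(\tau)$ consist of the states $\tau_m\setminus\tau$, over all $y$-chains with $m\ge1$ and $\mathrm{first}_C(\tau_m)=y$. These families have three properties.

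(a) *They are disjoint for distinct $y$.* A member $\alpha$ determines $y=\mathrm{first}_C(\tau\cup\alpha)$.

(b) *Each is $\lambda$-sparse.* A chain that adds the cells $I$ induces one of at most $B^{|I|}$ ordered partitions of $I$. Fix the partition and expose a random state one part at a time. Each part must lie in a $2\delta$-sparse family determined by the earlier parts. This has probability at most $(2\delta)^{|I|}$ in all.

(c) *If $\omega\supseteq\tau$, $\mathrm{first}_C(\omega)=y\neq\bot$ and $\mathrm{first}_C(\tau)\ne y$, then $\omega$ contains a member of $\mathcal D_y(\tau)$.* Take a maximal $y$-chain inside $\omega$. Maximality gives $C_y(\tau_m)=C_y(\omega)=1$, so $y'=\mathrm{first}_C(\tau_m)$ exists and $y'\le y$. Maximality also gives $C_{y'}(\omega)=C_{y'}(\tau_m)=1$, so $y'\ge y$. Thus $y'=y$, which forces $m\ge1$.

Choose $e$ uniformly at random, and put
$$\mathcal F_{C,a}(\tau)=\bigcup_{y:\ e(y)=a}\mathcal D_y(\tau).$$
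Fix a set $I$ of $t\ge1$ cells. Among the states with domain $I$, let $p_y$ be the fraction lying in $\mathcal D_y(\tau)$, and let $X$ be the fraction lying in $\mathcal F_{C,a}(\tau)$. By (a) and (b), $p_y\le\lambda^t\le\lambda^{\rho t}$ and
$$\sum_y p_y\le\min(1,\,2^n\lambda^t)\le(2^n\lambda^t)^\rho.$$
Hence $X/\lambda^{\rho t}$ is a sum of independent variables in $[0,1]$, and its mean is at most 2. It exceeds $B^2$ with probability at most $2^{-B^2}$.

There are at most $2^{(s+4)B}<2^{B^2}$ tuples $(C,\tau,I,a)$. So we can fix $e$ such that every $\mathcal F_{C,a}$ is a $B^2\lambda^\rho$-alarm system.

Apply Lemma 1 to $\mathcal F_{C,a}$, and set $S_{C,a}(\omega)=\mathrm{first}_C(\mathrm{cl}(\omega))$. This function is guarded with parameter $54B^6\lambda^\rho\le B^7\delta^\rho$. The required implication follows from (c) with $\tau=\mathrm{cl}(\omega)$. •

Our last lemma shows that guarded functions read little of a suitably chosen state.

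**Lemma 3:** Let $f_x$ be $\delta$-guarded functions indexed by a set of binary strings $x$, where $\delta\le 1/(32B)$. There are $\sigma_1,\dots,\sigma_B\in\{0,1\}^{s-1}$ with the following property. For $b\in\{0,1\}^B$, let $\omega_b$ be the total state with $\omega_b(i)=\sigma_ib_i$. Then each map $b\mapsto f_x(\omega_b)$ has a decision tree of depth at most $|x|$.

**Proof:** The tree for $f_x$ maintains a state $\tau\subseteq\omega_b$, initially empty. In each round it looks for the first alarm $\alpha$ at $\tau$ such that $\alpha(i)$ begins with $\sigma_i$ for all $i$ in its domain. It reads $b_i$ for these $i$, and adds these cells of $\omega_b$ to $\tau$. When no such alarm exists, $\omega_b$ is quiet over $\tau$, and the tree outputs $f_x(\tau)$.

Choose the $\sigma_i$ at random. A path that reads $t$ bits is described by the cells read, their bits, and the places where rounds end. There are at most $(4B)^t$ descriptions.

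Fix a description. Given the earlier rounds, a round with cell set $I$ requires $(\sigma_i)_{i\in I}$ to be the truncation of an alarm at a known state. This has probability at most $(2\delta)^{|I|}$. So a path of length $t$ exists with probability at most $(8B\delta)^t\le4^{-t}$. The probability that some tree is too deep is at most
$$\sum_{m\ge0}2^m\sum_{t>m}4^{-t}=2/3. \quad •$$

### 4.2 The Construction

We can now prove the second main result.

**Theorem 2:**

(a) For every function $g(n)=n^{1-o(1)}$, there is an oracle relative to which FSAT has advice $g$ and the polynomial hierarchy is infinite.

(b) There is an oracle relative to which FSAT has advice $n/\log\log n$, the polynomial hierarchy is infinite, and for every constant $c$ some language in NP has no circuits of size $2^{n^{c/\log\log n}}$.

**Proof:** Fix an integer $k\ge2$. The oracle answers two kinds of query and rejects all other strings.

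A *cell query* $(s,i,w)$, with $|w|=s$, asks whether cell $i$ of the stage with parameter $s$ holds $w$. The answer is no if there is no such stage or cell.

A *solver query* asks for one bit of a string $\mathrm{Sol}(C,a)$, and must be padded to length at least $|C|^k$. Unless a stage specifies otherwise, $\mathrm{Sol}(C,a)$ is the least solution of the oracle circuit $C$, or all zeros if there is none. This is well defined, since $C$ can ask only about smaller circuits.

*The stages.* A stage has parameters $s\ge100$, $d\ge1$ and $\rho\le1/2$ satisfying
$$(k/\rho)^d\le \frac{s}{20\log s}. \tag{3}$$
It has $B=s^{k^d}$ cells. We take $\log s$ larger than the number of cells of the previous stage.

For $1\le j\le d$, a circuit has *level* $j$ if $s^{k^{j-1}}\le|C|<s^{k^j}$. Put $\delta_j=B^{16}2^{-s\rho^j}$. By (3), $\delta_0\le\dots\le\delta_d\le B^{-4}$. Since $\rho\le1/2$, we also have $B^8\delta_{j-1}^{\,\rho}\le\delta_j$.

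By induction on $j$, we define $\mathrm{Sol}(C,a)$ for $C$ of level $j$ as a $\delta_j$-guarded function of the state of the stage. Each query made by such a $C$ is independent of the state, or is a cell query, or concerns a circuit of lower level. By composition, each value $C(y)$ is $B\delta_{j-1}$-guarded. Let $n$ be the number of inputs of $C$.

If $n\le\log B$, keep the least solution as $\mathrm{Sol}(C,a)$. It is $B^2\delta_{j-1}$-guarded by composition, and hence $\delta_j$-guarded.

If $\log B<n<B$, apply Lemma 2 to all circuits of level $j$ with $n$ inputs. Call the resulting advice function $e_j$, and put $\mathrm{Sol}(C,a)=S_{C,a}$. Use all zeros when this is $\bot$ or when $a$ has the wrong length. The guard parameter is at most $B^7(B\delta_{j-1})^\rho\le\delta_j$.

Thus every query shorter than $B$ is $B^{-4}$-guarded. Later stages do not affect these queries. The stage ends with the choice of a total state, described below.

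*The advice.* If $\log B<|y|<B$ for some stage, let $e(y)=e_1(y)\cdots e_d(y)$. These ranges of lengths are disjoint for different stages. For all other $y$, let $e(y)$ be empty. Within the range of a stage, $|e(y)|\le d\rho|y|$.

The algorithm $A$ obtains $\mathrm{Sol}(C,a)$ for every substring $a$ of its advice, including the empty one. It outputs the least of these strings that satisfies $C$. If $y$ is the least solution of $C$, then $A(C,e(y))=y$, whatever states are chosen.

*Stages against circuits.* Let $x_1,\dots,x_B$ be distinct strings of equal length. For each oracle circuit $D$ of size at most $B/4$ on this input length, the vector $(D(x_1),\dots,D(x_B))$ is $B^{-2}$-guarded.

Apply Lemma 3 to these vectors, indexed by the descriptions of the circuits. As $b$ varies, each vector takes at most $2^{B/4}$ values. There are fewer than $2^{B/4+1}$ circuits, so some $b\in\{0,1\}^B$ is a value of none of the vectors. Choose the state $\omega_b$. Then
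$$\text{no oracle circuit of size at most }B/4\text{ maps every }x_i\text{ to }b_i. \tag{4}$$
On the other hand, $b_i=1$ if and only if the oracle accepts $(s,i,w1)$ for some $w\in\{0,1\}^{s-1}$.

*Stages against the hierarchy.* Here we follow [Furst et al. 1984]. For $h\ge1$, let $L_h$ consist of the pairs $(1^s,B)$, with $B$ in binary, for which $\mathrm{Sip}_{h+3,B}$ is true on the bits $b_i$ defined by the existential condition just given. Then $L_h$ is in the relativized hierarchy.

Take a $\Sigma_h^p$ oracle machine. Since $\log B\le s$ by (3), its running time on $(1^s,B)$ is at most $s^c$, for a constant $c$ depending only on the machine. Take $d$ large enough that $s^c<B$. Apply Lemma 3 to the answers to all queries shorter than $B$, each indexed by the query itself.

Once the quantified strings of the machine are fixed, its queries have total length at most $s^c$. So its verdict is a decision tree of depth at most $s^c$ in $b$. Its acceptance is therefore computed by a circuit in $b$ of depth $h+2$ and size $2^{O(s^c)}$. For large $d$ and $s$, Håstad's theorem gives a $b$ on which this circuit differs from $\mathrm{Sip}_{h+3,B}$. Choose the state $\omega_b$.

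We devote one stage to each such machine, for every $h$. Then $L_h\notin\Sigma_h^p$ for all $h$, and the hierarchy is infinite. It remains to choose parameters that allow $d$ and $s$ to be arbitrarily large.

(Part (a)) Take $k=2$. Given $d$, take $\rho=s^{-1/(2d)}$ with $s$ large. Then (3) holds. For $\log B<n<B$, the advice has length at most
$$d\rho n\le d\,n^{1-1/(d2^{d+1})}.$$
Since $n>\log s$, this is at most $g(n)$ when $s$ is large enough.

(Part (b)) Take $k=2$, $\rho=1/\log^2s$ and $d=\lfloor \log s/(4\log\log s)\rfloor$, with $s$ large. Then $(k/\rho)^d\le s^{3/4}$, so (3) holds. Since $\log B\le s$, the advice has length at most
$$d\rho n\le n/\log s\le n/\log\log n.$$
Also $\log B=2^d\log s=s^{o(1)}$, and $\log(B/4)\ge s^{1/(4\log\log s)}$.

For each integer $q\ge1$, consider the language of pairs $(s,i)$ with $b_i=1$, written in binary and padded to length $m=\lceil s^{1/q}\rceil$. It is in NP relative to the oracle. Devote infinitely many stages against circuits to each $q$, taking the $x_i$ to be these padded pairs. By (4), the language needs circuits of size greater than $2^{m^{q/(5\log\log m)}}$ for infinitely many $m$. •

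If $NP\subseteq coNP/poly$, then the hierarchy collapses to its third level [Yap 1983], and this theorem relativizes. Also, a randomized solver can guess the advice and its length. Hence we have the following.

**Corollary:** For every $g(n)=n^{1-o(1)}$ with $g(n)\le n/2$, there is an oracle relative to which $NP\not\subseteq coNP/poly$, Natarajan's conjecture is false, and a randomized polynomial-time algorithm solves every satisfiable circuit with $n$ inputs with probability at least $2^{-g(n)-O(\log n)}$.

The advice above has $d$ segments because it cannot see the level of the circuit. A randomized solver needs to guess only one segment, and this allows NP to be much harder.

**Theorem 3:** For all constants $\rho>0$ and $0<\mu<1$, there is an oracle relative to which

(a) a randomized polynomial-time algorithm solves every satisfiable circuit with $n$ inputs with probability at least $2^{-\rho n}$;

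(b) satisfiability of circuits of size $m$ requires circuits of size $2^{m^\mu}$ for infinitely many $m$.

**Proof:** We may assume that $\rho$ is rational and at most $1/2$. Choose $k$ so that $\nu=\log k/\log(k/\rho)$ exceeds $\mu$. Use this $\rho$ at every stage, with the largest $d$ allowed by (3). Then $\log B=s^{\nu-o(1)}$.

For (a), output $\mathrm{Sol}(C,a)$ for a random $a$ of length $\lfloor\rho n\rfloor$.

For (b), make every stage a stage against circuits. Let $x_i$ describe the circuit that asks $(s,i,w1)$ on input $w$, padded to a common length $m=s^{1+o(1)}$. This circuit is satisfiable exactly when $b_i=1$. For large $s$ we have $B/4\ge2^{m^\mu}$, and (4) applies. •

Relative to this oracle, $\rho n$ bits of advice suffice if they may depend on the circuit. By Theorem 1(b), $(1-\varepsilon)n$ bits do not suffice for any $\varepsilon>0$ if they depend on the solution alone. So Theorem 1(b) makes essential use of the restriction in Natarajan's model.

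### 4.3 An Open Problem

The proof of Theorem 1 builds copies of $A$ into the instances that it gives to $A$. This is why it needs circuits: conversion to a formula introduces new variables, and with them more advice. Does Theorem 1(b) hold when the solver is required to handle only formulas?

## 5. Conclusion

We asked what worst-case hardness of NP implies about advice on the solution of a circuit, and found two thresholds for relativizing proofs.

The first concerns the length of the advice. The assumption $NP\not\subseteq P/poly$ rules out length $n^{1-\varepsilon}$ for every $\varepsilon>0$. Even an infinite polynomial hierarchy rules out no length $n^{1-o(1)}$.

The second concerns the hardness needed to rule out length $(1-\varepsilon)n$. It is enough that a single NP language escapes size $2^{n^{c/\log\log n}}$ for every $c$. It is not enough that, for every $c$, some NP language does so. In particular, any proof of the conjecture from $P\ne NP$ must fail to relativize.
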